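\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wto}{\overset{w}{\longrightarrow}}

\title{Stable limits of wide deep neural networks by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Favaro, Fortini and Peluchetti (2020) showed that a deep feed-forward neural network (NN) with independent symmetric stable weights and biases converges to a stable process when all its layers grow wide together. We give a one-page proof of this theorem in its original generality, which includes discontinuous nonlinearities and the Gaussian case. Two applications of Jensen's inequality bound the characteristic function of a layer from below and from above. Each bound involves only a fixed number of units of the previous layer, so the theorem serves as its own induction hypothesis, and no convergence of random measures is needed. The same bounds also identify, for stability index below two, exactly which measurable nonlinearities admit the limit.
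\end{abstract}

\section{Introduction}\label{sec:intro}

Wide NNs with independent and identically distributed (iid) Gaussian parameters behave like Gaussian processes \citep{neal,lee,matthews}. With stable parameters the limit is a stable process. This was found for shallow NNs by \citet{neal} and \citet{der}, and for deep NNs by \citet{ffp20}. The latter theorem is the subject of this paper.

The shallow case shows where the difficulty lies. Given the first layer, a unit of the second layer is a linear combination of independent stable variables. Its characteristic function at a fixed point therefore has the form
\[
\E\big[e^{-(Y_1+\dots+Y_n)/n}\big],
\]
where $n$ is the width and $Y_j\geq0$ is a function of the $j$-th unit of the first layer. The $Y_j$ are iid, and the law of large numbers gives the limit. In deeper layers the formula is the same, but the $Y_j$ are dependent, their law changes with $n$, and their variance may be infinite. Induction on the depth describes any \emph{fixed} number of them, whereas the formula involves all $n$. The proofs of \citet{ffp20,ffp23} and \citet{jung} close this gap through de Finetti's theorem and an asymptotic analysis of the directing random measures.

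We observe that convexity closes it directly. The $Y_j$ are exchangeable, and hence for $m\leq n$
\[
e^{-\E[Y_1]}\;\leq\;\E\big[e^{-(Y_1+\dots+Y_n)/n}\big]\;\leq\;\E\big[e^{-(Y_1+\dots+Y_m)/m}\big].
\]
The lower bound involves one unit and the upper bound involves $m$ units. Induction and a moment bound give their limits as $n\to+\infty$, and the two limits meet as $m\to+\infty$. This single argument covers: i) any depth, with the widths growing jointly; ii) any finite set of inputs; iii) all the units of a layer at once; iv) every stability index in $(0,2]$.

Sections~\ref{sec:stable} and~\ref{sec:nets} fix the notation and the model. Section~\ref{sec:limits} states the theorem and contains its entire proof. Section~\ref{sec:related} compares this proof with earlier ones, Section~\ref{sec:applications} gives three extensions, and Section~\ref{sec:conclusions} concludes. The Supplementary Material (SM) proves the last extension and is not used for the theorem.

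\section{Stable distributions}\label{sec:stable}

Fix $\alpha\in(0,2]$. For $\sigma>0$, the law $\St(\alpha,\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. It has a density, and for $0<p<\alpha$ its $p$-th absolute moment is $c_p\sigma^p$, with $c_p<+\infty$. For a finite measure $\Gamma$ on the unit sphere $\mathbb{S}^{k-1}$, the law $\St_k(\alpha,\Gamma)$ on $\R^k$ has characteristic function
\[
\bt\mapsto\exp\Big\{-\int_{\mathbb{S}^{k-1}}|\bt^T\boldsymbol{s}|^\alpha\,\Gamma(\dd\boldsymbol{s})\Big\}.
\]
These facts can be found in \citet[Chapters 1 and 2]{st}. For $v\in\R^k\setminus\{0\}$ let $\Delta_v=\|v\|^\alpha\delta_{v/\|v\|}$, and let $\Delta_0=0$. Then
\begin{equation}\label{eq:delta}
\int_{\mathbb{S}^{k-1}}|\bt^T\boldsymbol{s}|^\alpha\,\Delta_v(\dd\boldsymbol{s})=|\bt^Tv|^\alpha .
\end{equation}

\section{Deep stable networks}\label{sec:nets}

Let $\sigma_w,\sigma_b>0$, and let the weights $w^{(l)}_{i,j}\sim\St(\alpha,\sigma_w)$ and the biases $b^{(l)}_i\sim\St(\alpha,\sigma_b)$, for $i,j,l\geq1$, be independent. At an input $x\in\R^I$, the NN of width $n$ is
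\begin{align*}
f^{(1)}_i(x,n)&=\sum_{j=1}^I w^{(1)}_{i,j}x_j+b^{(1)}_i,\\
f^{(l)}_i(x,n)&=\frac{1}{n^{1/\alpha}}\sum_{j=1}^n w^{(l)}_{i,j}\,\phi\big(f^{(l-1)}_j(x,n)\big)+b^{(l)}_i,\qquad l\geq2 .
\end{align*}
Units are defined for all $i\geq1$, although only the first $n$ feed the next layer. We assume that the nonlinearity $\phi:\R\to\R$ is Borel, is continuous at Lebesgue-almost every point, and satisfies
\begin{equation}\label{eq:envelope}
|\phi(s)|^\alpha\leq C(1+|s|^\rho)\quad\text{for all }s\in\R,\text{ for some }\rho\in(0,\alpha).
\end{equation}
Throughout, $C$ is a finite constant that may change from line to line and never depends on $n$. \citet{ffp20} assume finitely many discontinuities and $|\phi(s)|\leq(a+b|s|^\beta)^\gamma$, with positive constants such that $\gamma<1/\alpha$ and $\beta<1/\gamma$. Their assumptions imply ours, with $\rho=\alpha\beta\gamma$.

Fix arbitrary inputs $x^{(1)},\dots,x^{(k)}$, and consider the vectors of $\R^k$
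\[
f^{(l)}_i(\boldsymbol{X},n)=\big(f^{(l)}_i(x^{(r)},n)\big)_{r\leq k},\qquad
\boldsymbol{x}_j=\big(x^{(r)}_j\big)_{r\leq k},\qquad \one=(1,\dots,1).
\]
On vectors, $\phi$ acts coordinatewise. The sequence $(f^{(l)}_i(\boldsymbol{X},n))_{i\geq1}$ is iid for $l=1$, and conditionally iid given layer $l-1$ for $l\geq2$. In both cases it is exchangeable.

\section{Infinitely wide limits}\label{sec:limits}

Define $q^{(l)}=\St_k(\alpha,\Gamma(l))$ by the recursion
\begin{equation}\label{eq:recursion}
\Gamma(1)=\sigma_b^\alpha\Delta_{\one}+\sigma_w^\alpha\sum_{j=1}^I\Delta_{\boldsymbol{x}_j},\qquad
\Gamma(l)=\sigma_b^\alpha\Delta_{\one}+\sigma_w^\alpha\int\Delta_{\phi(y)}\,q^{(l-1)}(\dd y).
\end{equation}
If $\Gamma(l)$ is finite, then by \eqref{eq:delta} each coordinate of $q^{(l)}$ has law $\St(\alpha,\sigma)$ for some $\sigma\geq\sigma_b$. It thus has a density and a finite moment of order $\rho$. By \eqref{eq:envelope}, $\Gamma(l+1)$ is then finite, so the recursion is well defined. We write $\wto$ for weak convergence.

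\begin{theorem}[\citealp{ffp20}]
For every $l\geq1$, as $n\to+\infty$,
\begin{equation}\label{eq:main}
\big(f^{(l)}_i(\boldsymbol{X},n)\big)_{i\geq1}\wto\bigotimes_{i\geq1}\St_k(\alpha,\Gamma(l)).
\end{equation}
\end{theorem}

Besides Jensen's inequality, L\'evy's continuity theorem and the law of large numbers for iid variables, we use two textbook facts about a sequence $\xi_n\wto\xi$ \citep[Theorems 2.7 and 3.5]{billingsley}. The mapping theorem says that $g(\xi_n)\wto g(\xi)$ if $g$ is Borel and almost surely continuous at $\xi$. Moreover, $\E[\xi_n]\to\E[\xi]$ if the $\xi_n$ are real and uniformly integrable.

\subsection{Large width asymptotics}\label{sec:proof}

We show that, for every $l\geq1$ and $d\geq1$,
\begin{equation}\label{eq:finite}
\big(f^{(l)}_1(\boldsymbol{X},n),\dots,f^{(l)}_d(\boldsymbol{X},n)\big)\wto\big(q^{(l)}\big)^{\otimes d}.
\end{equation}
Fix $p\in(\rho,\alpha)$. We need two lemmas.
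\begin{itemize}
\item[L1)] For every input $x$ and every $l\geq1$, $\ \sup_n\E\big[|f^{(l)}_1(x,n)|^p\big]<+\infty$.
\item[L2)] If $Y_1,\dots,Y_n$ are nonnegative, integrable and exchangeable, and $1\leq m\leq n$, then
\[
e^{-\E[Y_1]}\leq\E\big[e^{-(Y_1+\dots+Y_n)/n}\big]\leq\E\big[e^{-(Y_1+\dots+Y_m)/m}\big].
\]
\end{itemize}

\begin{proof}[Proof of L1)]
For $l=1$ the variable is stable and does not depend on $n$. For $l\geq2$, its conditional law given layer $l-1$ is $\St(\alpha,V^{1/\alpha})$, where
\begin{equation}\label{eq:V}
V=\sigma_b^\alpha+\frac{\sigma_w^\alpha}{n}\sum_{j=1}^n\big|\phi\big(f^{(l-1)}_j(x,n)\big)\big|^\alpha .
\end{equation}
Since $\rho<p<\alpha$, exchangeability and \eqref{eq:envelope} give
\[
\E\big[|f^{(l)}_1(x,n)|^p\big]=c_p\E[V^{p/\alpha}]\leq c_p(1+\E[V])\leq C\big(1+\E\big[|f^{(l-1)}_1(x,n)|^p\big]\big),
\]
and the claim follows by induction on $l$.
\end{proof}

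\begin{proof}[Proof of L2)]
The lower bound is Jensen's inequality. For the upper bound, the mean of $Y_1,\dots,Y_n$ is the average of the means over all subsets $A\subseteq\{1,\dots,n\}$ of size $m$. By convexity,
\[
e^{-(Y_1+\dots+Y_n)/n}\leq\binom{n}{m}^{-1}\sum_{|A|=m}e^{-\sum_{j\in A}Y_j/m},
\]
and by exchangeability all the terms of the sum have the same expectation.
\end{proof}

\begin{proof}[Proof of \eqref{eq:finite}]
The units of the first layer are iid with law $q^{(1)}$, by \eqref{eq:delta}. Let $l\geq2$, and assume \eqref{eq:finite} for layer $l-1$ and all $d$. Fix $\bt_1,\dots,\bt_d\in\R^k$, let $Z_1,Z_2,\dots$ be iid with law $q^{(l-1)}$, and set
\[
g(y)=\sum_{i=1}^d\big(\sigma_b^\alpha|\bt_i^T\one|^\alpha+\sigma_w^\alpha|\bt_i^T\phi(y)|^\alpha\big),\qquad
Y_{n,j}=g\big(f^{(l-1)}_j(\boldsymbol{X},n)\big),\qquad \mu=\E[g(Z_1)].
\]
By \eqref{eq:delta} and \eqref{eq:recursion}, $\mu$ is finite and the characteristic function of $(q^{(l)})^{\otimes d}$ at $(\bt_1,\dots,\bt_d)$ is $e^{-\mu}$. Integrating out the independent weights and biases of layer $l$, we find that the left side of \eqref{eq:finite} has characteristic function
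\begin{equation}\label{eq:cf}
\varphi_n=\E\Big[\exp\Big\{\mathrm{i}\sum_{i=1}^d\bt_i^Tf^{(l)}_i(\boldsymbol{X},n)\Big\}\Big]=\E\big[e^{-(Y_{n,1}+\dots+Y_{n,n})/n}\big].
\end{equation}
By L\'evy's theorem it suffices to show that $\varphi_n\to e^{-\mu}$.

Each coordinate of $Z_1$ has a density, so it is almost surely a continuity point of $\phi$. Hence $g$ is almost surely continuous at $Z_1$. The induction hypothesis and the mapping theorem give, for each fixed $m$,
\begin{equation}\label{eq:joint}
(Y_{n,1},\dots,Y_{n,m})\wto\big(g(Z_1),\dots,g(Z_m)\big).
\end{equation}
By \eqref{eq:envelope}, $0\leq g(y)\leq C(1+\sum_r|y_r|^\rho)$. Thus L1) shows that $(Y_{n,1})_{n\geq1}$ is bounded in $L^{p/\rho}$. As $p/\rho>1$, it is uniformly integrable, and
\begin{equation}\label{eq:mean}
\E[Y_{n,1}]\to\mu .
\end{equation}
Now apply L2) to \eqref{eq:cf} and let $n\to+\infty$, using \eqref{eq:mean} in the lower bound and \eqref{eq:joint} in the upper bound:
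\[
e^{-\mu}\leq\liminf_n\varphi_n\leq\limsup_n\varphi_n\leq\E\big[e^{-(g(Z_1)+\dots+g(Z_m))/m}\big].
\]
As $m\to+\infty$, the right side tends to $e^{-\mu}$ by the law of large numbers and bounded convergence.
\end{proof}

\subsection{Finite-dimensional projections}

Weak convergence in a countable product of real lines is equivalent to weak convergence of all finite-dimensional projections \citep[Example 2.4]{billingsley}. Therefore \eqref{eq:finite} gives \eqref{eq:main}, and the theorem is proved.

As the inputs vary, the laws $q^{(l)}$ are consistent, being limits of consistent laws. By Kolmogorov's extension theorem they are the finite-dimensional distributions of a stable process indexed by $\R^I$. For a single input $x$ we have $q^{(l)}=\St(\alpha,\sigma(l))$, where $\sigma(l)^\alpha$ is the total mass of $\Gamma(l)$, and \eqref{eq:recursion} becomes
\[
\sigma(1)^\alpha=\sigma_b^\alpha+\sigma_w^\alpha\sum_{j=1}^I|x_j|^\alpha,\qquad
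\sigma(l)^\alpha=\sigma_b^\alpha+\sigma_w^\alpha\int|\phi(y)|^\alpha\,q^{(l-1)}(\dd y).
\]

\section{Related work}\label{sec:related}

The identity \eqref{eq:cf} is also the starting point of \citet{ffp20}. They use de Finetti's theorem to rewrite it as the expected $n$-th power of an integral against a random measure, and then expand the integrand. The expansion is controlled by conditional moment bounds, a subsequence argument for the random measures and a H\"older estimate of the remainder. One input, several inputs and several units are treated in turn. \citet{ffp23} give a rigorous version of this argument for continuous $\phi$ and $\alpha<2$. Their induction carries three almost sure limits, one for the directing measure and two for integrals of unbounded functions against it. In Section~\ref{sec:proof}, L2) takes the place of the representation theorem, the convergence of the random measures and of their integrals, and the expansion with its remainder.

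\citet{jung} allow weights in the domain of attraction of a stable law, a more general setting that we do not treat. Their induction hypothesis is the same as ours. They convert it into convergence in probability of the de Finetti measures, and proceed through subsequences, Skorokhod's representation and Vitali's theorem. \citet{bordino} obtain stable limits from the generalized central limit theorem, for one input and for widths that grow one layer at a time. \citet{soto} proves convergence in fractional Sobolev spaces, with a Lipschitz nonlinearity in the deep case.

For Gaussian weights, \citet{matthews} use a central limit theorem for exchangeable variables, and \citet{hanin} shows that averages over a layer have vanishing variance. The variance argument does not apply as it stands when $\alpha<2$: for $\phi(s)=|s|^\theta$ with $1/2\leq\theta<1$, the average \eqref{eq:V} has infinite variance already at $l=2$. The general principle that asymptotic independence of exchangeable variables yields a law of large numbers is classical in the theory of propagation of chaos \citep[Proposition 2.2]{sznitman}. L2) supplies the one consequence of this principle that is needed here, without second moments or a truncation of the average.

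We claim no novelty for either lemma. The upper bound in L2) is a special case of an inequality of \citet{mp} for convex functions of exchangeable variables. The conditional scaling behind L1) is used by \citet{ffp20} and, for unconditional moments, by \citet{soto}. Our contribution is the observation that these two elementary facts suffice. One way to read the argument is as a comparison with the sequential limit of \citet{lee}. The upper bound is the characteristic function of layer $l$ when layer $l-1$ is cut down to width $m$, and we let the earlier layers grow before $m$ does.

\section{Further applications}\label{sec:applications}

\subsection{Unequal widths}

Let layer $l$ have width $n_l$, so that the sum defining layer $l+1$ has $n_l$ terms and is scaled by $n_l^{-1/\alpha}$. The bound in L1) does not depend on the widths, and L2) only requires $m\leq n_{l-1}$. The same proof therefore gives \eqref{eq:main} whenever $n_1,\dots,n_{l-1}$ all tend to infinity, at arbitrary relative speeds.

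\subsection{Gaussian networks}

When $\alpha=2$, any $\rho>0$ may be allowed in \eqref{eq:envelope}. Indeed all Gaussian moments are finite, and for $p\geq2$ convexity gives
\[
\E[V^{p/2}]\leq C\big(1+\E\big[|\phi(f^{(l-1)}_1(x,n))|^p\big]\big)\leq C\big(1+\E\big[|f^{(l-1)}_1(x,n)|^{p\rho/2}\big]\big).
\]
By induction on $l$, L1) then holds for all $p>0$, and the rest of the proof is unchanged. This recovers the Gaussian limit of \citet{matthews} with $\sigma_b>0$, including the ReLU nonlinearity.

\subsection{Measurable nonlinearities}

The hypotheses on $\phi$ served only to make $\Gamma(l)$ finite and to obtain \eqref{eq:joint} and \eqref{eq:mean}. Replacing L1) by a bound on densities leads to the following statement, which is proved in SM~\ref{sec:sm}. Let $h(s)=\min\{1,|s|^{-1-\alpha}\}$.

\begin{proposition}
Let $\phi:\R\to\R$ be any Borel function. If
\begin{equation}\label{eq:sharp}
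\int_\R|\phi(s)|^\alpha h(s)\,\dd s<+\infty,
\end{equation}
then every $\Gamma(l)$ is finite and \eqref{eq:main} holds. If $\alpha<2$ and \eqref{eq:sharp} fails, then $|f^{(2)}_1(x,n)|\to+\infty$ in probability for every input $x$.
\end{proposition}

For example, $\phi(s)=s/(\log(e+|s|))^{c}$ with $c>0$ violates \eqref{eq:envelope}, but satisfies \eqref{eq:sharp} exactly when $c>1/\alpha$. The ReLU violates \eqref{eq:sharp}, in agreement with the extra logarithmic scaling that it is known to require for $\alpha<2$ \citep{bordino}.

\section{Conclusions}\label{sec:conclusions}

The stable limit of a deep NN under joint growth of the widths follows from one moment bound and the convexity of the exponential. The argument is qualitative, and does not give the convergence rates of \citet{ffp23}. It also uses the exact stability of the weights, through \eqref{eq:V} and \eqref{eq:cf}. It would be interesting to know whether an equally short proof exists for the weights considered by \citet{jung}.

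\appendix

\section{Large width asymptotics: measurable nonlinearities}\label{sec:sm}

We prove the proposition of Section~\ref{sec:applications}. For $\alpha<2$, the density $u$ of $\St(\alpha,1)$ is continuous and positive, and $|s|^{1+\alpha}u(s)$ has a finite positive limit as $|s|\to+\infty$ \citep{bg}. Hence $C^{-1}h\leq u\leq Ch$. The upper bound clearly holds for $\alpha=2$ as well.

\subsection{Sufficiency}

Assume \eqref{eq:sharp}. For $v\geq\sigma_b^\alpha$, the density of $\St(\alpha,v^{1/\alpha})$ satisfies
\begin{equation}\label{eq:density}
v^{-1/\alpha}u(v^{-1/\alpha}s)\leq C\min\{v^{-1/\alpha},\,v|s|^{-1-\alpha}\}\leq Kv\,h(s),
\end{equation}
where $K$ depends only on $\alpha$ and $\sigma_b$. We use the following substitute for L1).
\begin{itemize}
\item[L3)] For every $l$, the measure $\Gamma(l)$ is finite, and there is a constant $K_l$, independent of $n$, such that each coordinate of $f^{(l)}_1(\boldsymbol{X},n)$ and of $q^{(l)}$ has a density bounded by $K_lh$.
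\end{itemize}

\begin{proof}[Proof of L3)]
For $l=1$ this is \eqref{eq:density}. Assume the claim for $l-1$. By \eqref{eq:sharp}, $\Gamma(l)$ is finite, and \eqref{eq:density} applies to the coordinates of $q^{(l)}$. Conditioning on layer $l-1$ and using \eqref{eq:density}, we see that $f^{(l)}_1(x^{(r)},n)$ has a density bounded by $K\E[V]h$, with $V$ as in \eqref{eq:V} for $x=x^{(r)}$. Finally,
\[
\E[V]\leq\sigma_b^\alpha+\sigma_w^\alpha K_{l-1}\int_\R|\phi(s)|^\alpha h(s)\,\dd s. \qedhere
\]
\end{proof}

It remains to justify \eqref{eq:joint} and \eqref{eq:mean} in the induction step of Section~\ref{sec:proof}.

Let $\varepsilon>0$. By Lusin's theorem for the finite measure $h(s)\,\dd s$, there is a continuous $\psi:\R\to\R$ with $\int_{\{\psi\neq\phi\}}h(s)\,\dd s<\varepsilon$. Replace $\phi$ by $\psi$ in the definition of $g$, leaving the NN and the $Z_j$ as they are. For this continuous version of $g$, \eqref{eq:joint} follows from the mapping theorem. By L3), the replacement alters each side of \eqref{eq:joint} only on an event of probability at most $mkK_{l-1}\varepsilon$, uniformly in $n$. Since $\varepsilon$ is arbitrary, \eqref{eq:joint} holds for the original $g$.

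Next, let $\xi_n$ be any fixed coordinate of $f^{(l-1)}_1(\boldsymbol{X},n)$. By L3) and \eqref{eq:sharp},
\[
\sup_n\E\big[|\phi(\xi_n)|^\alpha;\ |\phi(\xi_n)|>R\big]\leq K_{l-1}\int_{\{|\phi|>R\}}|\phi(s)|^\alpha h(s)\,\dd s\longrightarrow0
\qquad\text{as }R\to+\infty .
\]
Since $g(y)\leq C(1+\sum_r|\phi(y_r)|^\alpha)$, the sequence $(Y_{n,1})_{n\geq1}$ is uniformly integrable, and \eqref{eq:mean} follows. The remainder of Section~\ref{sec:limits} applies without change.

\subsection{Necessity}

Let $\alpha<2$, and suppose that \eqref{eq:sharp} fails. The units $f^{(1)}_j(x,n)$, $j\geq1$, do not depend on $n$ and are iid, with a density bounded below by a positive multiple of $h$. Hence $\E[|\phi(f^{(1)}_1(x,n))|^\alpha]=+\infty$. By the strong law of large numbers for nonnegative variables, the quantity $V$ in \eqref{eq:V}, with $l=2$, tends to $+\infty$ almost surely. The unit $f^{(2)}_1(x,n)$ has the law of $V^{1/\alpha}S$, where $S\sim\St(\alpha,1)$ is independent of the first layer. Since $S\neq0$ almost surely, $|f^{(2)}_1(x,n)|\to+\infty$ in probability. \qed

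\end{document}
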